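\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\WW}{\mathcal W}
\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\BB}{\mathcal B}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\RR}{\mathcal R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ki}{\kappa_{\rm iid}}
\newcommand{\kh}{\kappa_{\rm het}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Federated Convex Learning at Every Privacy Level:\\
The Optimal Dependence on $\eps$ and $\delta$}
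\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study federated learning with $N$ silos, each holding $n$ records, when all communication must satisfy $(\eps,\delta)$ \emph{inter-silo record-level differential privacy} (ISRL-DP). For Lipschitz convex losses in dimension $d$ and i.i.d.\ data, Lowy and Razaviyayn obtained excess risk $\tO(1/\sqrt{nN}+\sqrt{d\kappa}/(\eps n\sqrt N))$ with $\kappa=\ln(1/\delta)$, for $\eps\le2\ln(2/\delta)$. We show that the optimal value is
\[
\kappa=1+\eps+\min\{d/N,\ \ln(1/\delta)\}
\]
for every $\eps>0$ and every $0\le\delta\le(2nNd)^{-2}$. Our upper and lower bounds match up to powers of $\ln(2nNd)$, with no hidden dependence on $\delta$. They require no smoothness of the loss and no restriction on interaction, and they extend to strongly convex losses. In particular, the rate stops depending on $\delta$ once $N\ge d/(1+\eps)$. For heterogeneous silos with at least polylogarithmically many records, the optimal value is instead $\kappa=1+\eps+\min\{\eps n,d,\ln(1/\delta)\}$. So heterogeneity, which is known to be essentially free at moderate $\delta$, can have a polynomial cost at small $\delta$. Our i.i.d.\ algorithm is not computationally efficient.
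\end{abstract}

\section{Introduction}
In cross-silo federated learning (FL), institutions such as hospitals train one model together while each keeps its own records. \emph{Inter-silo record-level differential privacy} (ISRL-DP) protects these records from everyone outside the institution: everything a silo sends must be differentially private.

Lowy and Razaviyayn \cite{LR} determined the excess risk of convex ISRL-DP learning with i.i.d.\ data up to logarithmic factors. Gao, Lowy, Zhou and Wright \cite{GLZW} attained the same rate with heterogeneous data. Both works count $\ln(1/\delta)$ among the logarithmic factors. Their upper bounds grow with $\sqrt{\ln(1/\delta)}$, while the lower bound does not. The gap is unbounded as $\delta\to0$, and the upper bounds say nothing at $\delta=0$. With a trusted curator, $\min\{d,\ln(1/\delta)\}$ is the right factor \cite{BST,SU}. In the local model, $\delta$ does not matter \cite{BNS,DR}. ISRL-DP contains both models, so its dependence on $\delta$ must change somewhere between them.

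\paragraph{Problem setup:}
Silo $i\in[N]$ holds $X_i=(x_{i,1},\dots,x_{i,n})\sim\DD_i^n$, independently of the other silos. The data are \emph{homogeneous}, or i.i.d., if all the unknown distributions $\DD_i$ coincide. For a loss $f:\WW\times\XX\to\mathbb R$, the goal is to minimize
\[
F(w):=\frac1N\sum_{i=1}^N\E_{x\sim\DD_i}f(w,x).
\]
The \emph{excess risk} of an output $\widehat w$ is $\E F(\widehat w)-F^*$, where $F^*=\min_\WW F$.

\begin{center}\fbox{\parbox{0.8\textwidth}{
\textbf{Question 1.} How does the optimal i.i.d.\ excess risk depend on $\eps$ and $\delta$?

\smallskip
\textbf{Question 2.} For which $(\eps,\delta)$ is heterogeneous FL harder than i.i.d.\ FL?}}
\end{center}

\paragraph{Contributions:}
Write $\Lambda=\ln(1/\delta)$, with $\Lambda=\infty$ when $\delta=0$, and define
\begin{gather*}
\RR(\kappa):=\min\left\{1,\ \frac1{\sqrt{nN}}+\frac{\sqrt{d\kappa}}{\eps n\sqrt N}\right\},\\
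\ki:=1+\eps+\min\{d/N,\Lambda\},\qquad \kh:=1+\eps+\min\{\eps n,d,\Lambda\}.
\end{gather*}

First, we answer \textbf{Question 1} in Section~\ref{sec:iid}: the optimal rate is $\RR(\ki)$. In the range of \cite[Theorem 2.1]{LR}, this improves the privacy term by a factor of about $\sqrt{\Lambda/(1+\eps+d/N)}$ whenever that factor is large. Our lower bound applies to all interactive algorithms. It also shows that the factor $\sqrt\Lambda$ is necessary when $\Lambda\le d/N$.

Second, we answer \textbf{Question 2} in Section~\ref{sec:het}: the heterogeneous rate is $\RR(\kh)$. For example, take $\eps=1$, $n=N=d$ and $\delta=e^{-d}$. The bounds of \cite{LR,GLZW} give $d^{-1/2}$, which we show is optimal for heterogeneous data. For i.i.d.\ data we attain $\tO(1/d)$, the non-private rate, even with $\delta=0$.

Table~\ref{tab} summarizes the results. Appendix~\ref{app:related} discusses related work and the origins of the techniques.

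\begin{table}[h]\centering
\begin{tabular}{llll}\toprule
Data & Earlier upper bound & Earlier lower bound & This paper (both bounds)\\\midrule
i.i.d. & $\Lambda$ \cite{LR} & $1$ \cite{LR} & $1+\eps+\min\{d/N,\Lambda\}$\\
heterogeneous & $\Lambda$ \cite{GLZW} & $1$ \cite{LR} & $1+\eps+\min\{\eps n,d,\Lambda\}$\\\bottomrule
\end{tabular}
\caption{The value of $\kappa$ in the rate $\RR(\kappa)$. The earlier upper bounds assume $\eps\le2\ln(2/\delta)$. The earlier lower bound is for sequentially interactive or compositional algorithms.}\label{tab}
\end{table}

\subsection{Preliminaries}
\paragraph{Differential Privacy:}
An algorithm produces a finite transcript $Z$ of public messages, ending with its output. Earlier messages determine who speaks next. The conditional law of a message depends only on the earlier messages and the sender's data; the server has no data. A silo may speak, and reuse its records, any number of times. The density of the transcript therefore factors as
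\begin{equation}\label{eq:factor}
p(z\mid X_1,\dots,X_N)=\prod_{i=1}^Np_i(z,X_i).
\end{equation}

\begin{definition}[ISRL-DP \cite{LR}]
Two laws $P,P'$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(S)\le e^\eps P'(S)+\delta$ and $P'(S)\le e^\eps P(S)+\delta$ for all events $S$. An algorithm is \emph{$(\eps,\delta)$-ISRL-DP} if the laws of $Z$ on any two inputs that differ in one record are $(\eps,\delta)$-indistinguishable.
\end{definition}

\paragraph{Notation and Assumptions:}
The set $\WW\subset\mathbb R^d$ is closed and convex, with Euclidean diameter at most $D$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\WW$. The symbol $\lesssim$ hides absolute constants. The symbols $\tO$ and $\widetilde\Omega$ also hide powers of $\ln(2nNd)$, and nothing else. We write $\gamma$ for the standard Gaussian measure in any dimension.

\section{ISRL-DP FL with Homogeneous Silo Data}\label{sec:iid}
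\subsection{Upper Bounds via a Simulated Gaussian Mechanism}

\begin{theorem}\label{thm:upper}
Let $\eps>0$ and $\delta\in[0,1)$. There are $(\eps,\delta)$-ISRL-DP algorithms with the following guarantees on i.i.d.\ data.
\begin{enumerate}
\item For convex losses, $\E F(\widehat w)-F^*=\tO\big(LD\,\RR(\ki)\big)$.
\item For $\mu$-strongly convex losses, $\E F(\widehat w)-F^*=\tO\big(\frac{L^2}\mu\RR(\ki)^2\big)$.
\end{enumerate}
\end{theorem}

Privacy holds on all inputs; homogeneity is used only for accuracy. The proof has two ingredients.

The first is an averaging protocol with $\delta=0$ whose output is almost Gaussian. Clipping each record's contribution to the exponent of a Gaussian density gives pure DP, but it can create distant modes that carry most of the mass. To exclude these modes, the silos first learn a convex set of Gaussian measure close to one, to which the noise is then confined. The silos share the cost of learning this set, which is the source of the term $d/N$.

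\begin{proposition}\label{prop:sim}
Let $\eps'\in(0,d]$ and $\beta\in(0,1/10]$, and put $R=\lceil\log_2n\rceil+1$ and $\nu=\lceil\eps'\rceil$. Let $\QQ$ be a finite subset of the unit ball. There is an $(\eps',0)$-ISRL-DP protocol for records in $\QQ$ with the following property. Fix any $nN$ vectors in $\QQ$, with mean $\bar v$, and deal them to the silos uniformly at random. Then the joint law of the deal and the output is within total variation distance $15R\nu N\beta$ of the joint law of the deal and $\bar v+\varsigma g$. Here $g\sim\gamma$ is independent of the deal, and
\[
\varsigma\le{\rm polylog}(nNd/\beta)\cdot\frac{\sqrt{1+\eps'+\ln|\QQ|/N}}{\eps'n\sqrt N}.
\]
\end{proposition}

The second ingredient is an optimizer suited to pure DP, under which privacy losses add linearly. A \emph{query} is a public map $\varphi:\XX\to\mathbb R^d$ together with a tolerance $\tau>0$. An answer is \emph{accurate} if it is within $\tau$ of the average of $\varphi$ over the records. The \emph{load} of $x\in\XX$ is the sum of $\|\varphi(x)\|/\tau$ over all queries. The privacy loss of a record will be proportional to its load.

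\begin{proposition}\label{prop:opt}
Let the losses be convex and $L$-Lipschitz on a compact convex set $\CC$ of diameter at most $D$, with empirical average $\widehat F$. Let $w_0\in\CC$ and $T=2^{\ell-1}$ for an integer $\ell\ge1$. There is a deterministic algorithm that makes $2T+1$ queries and returns $\bar w\in\CC$ such that:
\begin{enumerate}
\item Whatever the answers, every $x\in\XX$ has load at most $16T\ell^3$.
\item If all answers are accurate, then
\[
\widehat F(\bar w)-\min_\CC\widehat F\le\frac18\Big(\widehat F(w_0)-\min_\CC\widehat F\Big)+\frac{26LD\ell}T.
\]
\end{enumerate}
\end{proposition}

The optimizer averages past iterates at every dyadic lag, and each record increases its own Moreau smoothing when its gradient moves too much. This keeps the squared gradient variation of every record polylogarithmic at all time scales, even for non-smooth losses. Appendices~\ref{app:sim}--\ref{app:upper} prove the two propositions and Theorem~\ref{thm:upper}.

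\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\eps>0$ and $0\le\delta\le(2nNd)^{-2}$.
\begin{enumerate}
\item There are a domain and a linear loss for which every $(\eps,\delta)$-ISRL-DP algorithm has excess risk $\widetilde\Omega\big(LD\,\RR(\ki)\big)$ on some i.i.d.\ instance.
\item There are a domain of diameter $L/\mu$ and a $\mu$-strongly convex quadratic loss for which every such algorithm has excess risk $\widetilde\Omega\big(\frac{L^2}\mu\RR(\ki)^2\big)$ on some i.i.d.\ instance.
\end{enumerate}
\end{theorem}

Compared with \cite[Theorem 2.2]{LR}, we assume a smaller $\delta$, but need neither compositionality nor a bound on the privacy loss per round. The hard distribution for the term $\kappa\approx\min\{d/N,\Lambda\}$ has about $\sqrt{d/(N\kappa)}$ unknown atoms, each appearing about $\kappa/\eps$ times in every silo. Group privacy over all copies of an atom would be vacuous when $N\kappa\gg\Lambda$. We instead apply it within each silo and combine the results through \eqref{eq:factor}. See Appendix~\ref{app:lower}.

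\section{ISRL-DP FL with Heterogeneous Silo Data}\label{sec:het}
If the $\DD_i$ are unrelated, each silo may have its own unknown atoms, and the cost of locating them cannot be shared.

\begin{theorem}\label{thm:het}
Let $\eps>0$ and $\delta\in[0,1)$, and allow arbitrary $\DD_1,\dots,\DD_N$.
\begin{enumerate}
\item If $n\ge(\lceil\log_2(nN)\rceil+1)^2$, both bounds of Theorem~\ref{thm:upper} hold with $\kh$ in place of $\ki$.
\item If $\delta\le(2nNd)^{-2}$, both bounds of Theorem~\ref{thm:lower} hold with $\kh$ in place of $\ki$.
\end{enumerate}
\end{theorem}

Thus the two privacy terms separate, beyond logarithms, exactly when $\min\{\eps n,d,\Lambda\}\gg1+\eps+d/N$. Appendix~\ref{app:het} contains the proof.

\section{Concluding Remarks and Open Questions}
We determined how the excess risk of convex and strongly convex ISRL-DP learning depends on both privacy parameters. Two limitations remain. First, our bounds hide powers of $\ln(2nNd)$, so our upper bound does not improve on \cite{LR} when $1/\delta$ is polynomial in $nNd$ and $\eps\le2\ln(2/\delta)$. Can these factors be removed? Second, the protocol of Proposition~\ref{prop:sim} sends quasi-polynomially many vectors and, in our application, takes time exponential in $d$. Can the i.i.d.\ rate be attained in polynomial time?

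\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{APP} A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
\bibitem{BST} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS, 2014.
\bibitem{BDKU} S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress. NeurIPS, 2020.
\bibitem{BE} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem{BNS} M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.
\bibitem{CCV} T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
\bibitem{CL} T. T. Cai, Y. Li. Preprint on van Trees lower bounds for fully interactive private federated learning, 2026.
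\bibitem{CG} O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
\bibitem{Cut} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
\bibitem{DJW} J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
\bibitem{DR} J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{FKT} V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
\bibitem{FZ} V. Feldman, T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.
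\bibitem{GLZW} C. Gao, A. Lowy, X. Zhou, S. Wright. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024.
\bibitem{GLMRT} A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
\bibitem{HR} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem{LWMW} Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
\bibitem{Low} A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
\bibitem{LR} A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR, 2023. arXiv:2106.09779.
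\bibitem{Mau} B. Maurey. Some deviation inequalities. GAFA, 1991.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{SU} T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.
\bibitem{QGEM} \emph{Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism.} arXiv:2612.20070, 2026.
\bibitem{ZTC} Q. Zhang, H. Tran, A. Cutkosky. Differentially private online-to-batch for smooth losses. NeurIPS, 2022.
\end{thebibliography}

\appendix
\section{Discussion of Related Work}\label{app:related}
\paragraph{DP Federated Learning:}
The closest results are \cite{LR,GLZW}, compared in Table~\ref{tab}. Fisher-information lower bounds for federated estimation appear in \cite{CCV}, in \cite{APP} for Gaussian DP, and in \cite{CL} for fully interactive protocols under concentrated DP. Step 1 of our lower bound follows this approach. The dependence on $\delta$ comes from Steps 2 and 3. They adapt the replication idea of \cite{SU} to many silos and use a fingerprinting lemma in the style of \cite{DSSUV}.

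\paragraph{Pure DP:}
Central pure-DP optimization is studied in \cite{BST,Low}. Purification by post-processing \cite{LWMW} needs $\Lambda\gtrsim d$, which corresponds to $\kappa\approx d$ here. The quasi-Gaussian exponential mechanism of \cite{QGEM} clips the exponent of a Gaussian density and is close to Gaussian for sub-Gaussian data. Our release stage uses the same device. Our covering stage is what allows it to work for arbitrary bounded data. That stage draws on the exponential mechanism \cite{MT}, private set cover \cite{GLMRT}, multiplicative weights \cite{HR} and Gaussian change of measure \cite{CG}. Repeated recentering is used in \cite{BDKU}.

\paragraph{DP Optimization:}
Our optimizer builds on optimistic online-to-batch conversion \cite{Cut}, tree aggregation \cite{DNPR}, its use on gradient differences for smooth losses \cite{ZTC}, and individual privacy accounting \cite{FZ}. We pass to population risk by the localization method of \cite{FKT}, as \cite{GLZW} do.

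\section{Proofs for Section~\ref{sec:iid}}
\subsection{Proof of Proposition~\ref{prop:sim}}\label{app:sim}
Set $b=\ln(1/\beta)$ and $\eta=1/(16R)$. For $0\le r\le R$, set
\[
M_r=\lceil n/\beta\rceil^{R-r},\qquad t_r=(1-\eta)^{6r}\cdot\frac{\eta^2\min\{\eps',1\}}2.
\]
Also set
\[
k=32\ln\frac{3M_0^2R\nu N}\beta+\frac{32\ln(2|\QQ|)}{\eta\nu N},\qquad
\sigma_0=\frac{3\sqrt k}{t_0},\qquad \varsigma=\frac{\sigma_0}{n\sqrt{\nu N}}.
\]
Since $\eps'\le\nu\min\{\eps',1\}\le2\eps'$, this $\varsigma$ satisfies the stated bound.

A vector $u\in\mathbb R^d$ \emph{covers} $q\in\QQ$ if $|\ip uq|>\sqrt k$. A tuple $H$ covers $q$ if one of its members does. Let $c_i(H)$ be the number of records of silo $i$ covered by $H$. Let $c_i(H'|H)$ be the number covered by $H'$ but not by $H$. Write $c=\frac1N\sum_ic_i$ in both cases; note that $c$ does not depend on the deal. For weights $\omega$ on $\QQ$, define the closed symmetric convex sets
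\[
\KK(\omega)=\Big\{u:\sum_q\omega(q)e^{\ip uq^2/4}\le\frac{3M_0}\beta\Big\},\qquad\BB(\omega)=2\KK(\omega).
\]

\paragraph{Covering stage.}
Start with $\omega\equiv1/|\QQ|$. In each epoch $r=0,\dots,R-1$, every silo takes $\nu$ turns, in a fixed order. In a turn of silo $i$:
\begin{enumerate}
\item The silo draws a tuple $H^+\in\BB(\omega)^{M_r}$ whose density with respect to $\gamma$ is proportional to $\exp((1-\eta)^3t_rc_i(H^+))$.
\item It publishes the tuple $H$ obtained by deleting the last $M_{r+1}$ members of $H^+$.
\item The weight of every $q$ covered by $H$ is multiplied by $e^{k/32}$.
\end{enumerate}

\paragraph{Release stage.}
Let $\KK=\KK(\omega)$ for the final weights, and let ${\rm clip}$ be the projection onto $[-15\sqrt k,15\sqrt k]$. A silo with records $v_1,\dots,v_n$ performs $\nu$ independent runs. A run starts with $\widehat S=0$. For $\sigma=2^R\sigma_0,2^{R-1}\sigma_0,\dots,\sigma_0$, it publishes a vector $u$ with Lebesgue density proportional to
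\begin{equation}\label{eq:release}
\mathbf 1\{u\in3\KK\}\exp\Big(-\frac12\|u+\widehat S/\sigma\|^2+\frac1\sigma\sum_j{\rm clip}\ip u{v_j}\Big),
\end{equation}
and updates $\widehat S\leftarrow\widehat S+\sigma u$. The output is the average of the final $\widehat S/n$ over all $\nu N$ runs.

\paragraph{Step 1: Weights and privacy.}
A vector in $\BB(\omega)$ covers weight at most $(3M_0/\beta)e^{-k/16}$. So a turn adds total weight at most $3M_0^2e^{-k/32}/\beta\le1/(R\nu N)$, and the total weight never exceeds $2$. This has two consequences.
\begin{itemize}
\item Each $q$ is covered in at most $32\ln(2|\QQ|)/k\le\eta\nu N$ turns.
\item Since $\int e^{\ip uq^2/4}d\gamma\le\sqrt2$, Markov's inequality gives $\gamma(\KK(\omega))\ge1-\beta/M_0$. Hence $\gamma(\BB(\omega)^{M_r})\ge1/2$.
\end{itemize}
The weights only grow, so the sets $\BB(\omega)$ only shrink.

Changing one record changes $c_i$ by at most one, so a turn is $2t_0$-DP. It changes the exponent in \eqref{eq:release} by at most $30\sqrt k/\sigma$, so a run costs $\sum_\sigma60\sqrt k/\sigma\le40t_0$. The total for a silo is at most $\nu(2R+40)t_0\le\eps'$.

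\paragraph{Step 2: Comparing a silo with the pooled data.}
The exponential moments of a sum sampled without replacement are at most those of a sum sampled with replacement \cite[Theorem 4]{Hoe}. For fixed tuples and real $s$, we therefore have $\E e^{sc_i}\le\exp((e^s-1)c)$ over the deal. Define
\[
Y_{i,r}(H)=\int e^{\eta[(1-\eta)c(H'|H)-c_i(H'|H)]}\,d\gamma(H'),
\]
where $H'$ has $M_{r+1}$ members and $H$ has $M_r-M_{r+1}$. Take $s=\eta(1-\eta)$ and $s=-\eta$, and use $e^{\eta(1-\eta)}-1\le\eta$ and $1-e^{-\eta}\ge\eta(1-\eta)$. Both integrals below then have expectation at most one. By Markov's inequality, with probability at least $1-3RN\beta$,
\begin{equation}\label{eq:good}
\int e^{\eta[(1-\eta)c_i(H^+)-c(H^+)]}d\gamma(H^+)\le e^b,\qquad\int Y_{i,r}(H)\,d\gamma(H)\le e^b
\end{equation}
for all $i$. The first bound holds for tuples of each size $M_0,\dots,M_R$, and the second for each $r<R$. Fix such a deal.

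We use these bounds through the following inequality. Let $a,a'$ be functions, let $0<t\le\eta^2$, and suppose that $\int e^{\eta[(1-\eta)a-a']}d\gamma\le Y$ with $Y\ge1$. Then for every set $U$,
\begin{equation}\label{eq:holder}
\int_Ue^{(1-\eta)^2ta}d\gamma\le Y^{t/\eta}\Big(\int_Ue^{ta'}d\gamma\Big)^{1-\eta}.
\end{equation}
To see this, split the exponent as $(1-\eta)ta'+(1-\eta)t[(1-\eta)a-a']$. Apply H\"older's inequality with exponents $1/(1-\eta)$ and $1/\eta$. Then apply Jensen's inequality to the second factor, with the power $(1-\eta)t/\eta^2\le1$.

\paragraph{Step 3: Each epoch halves a potential.}
Let $\BB_r$ be the set $\BB(\omega)$ after $r$ epochs, and put $\phi_r=2^{-r}n+6b$. We claim that, except with probability $4R\nu N\beta$,
\begin{equation}\label{eq:inv}
\int_{\BB_r^{M_r}}e^{t_rc}\,d\gamma\le e^{\phi_r}\qquad\text{for }0\le r\le R.
\end{equation}
This holds for $r=0$ because $c\le n$. Suppose it holds for $r$. By \eqref{eq:good} and \eqref{eq:holder},
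\begin{equation}\label{eq:local}
\int_{\BB_r^{M_r}}e^{(1-\eta)^2t_rc_i}\,d\gamma\le e^{\phi_r+b}\qquad\text{for all }i.
\end{equation}
Condition on the history before a turn of silo $i$ in epoch $r$. Let $\BB\subset\BB_r$ be the current set, let $s=(1-\eta)^3t_r$, and let $p$ be the density of $H^+$ with respect to $\gamma$.

First, $H$ leaves little of the silo's own data to cover. Divide $H^+$ into $\lceil n/\beta\rceil$ groups of size $M_{r+1}$. The groups are exchangeable, and at most $n$ of them cover a record that no other group covers. So the last group $H'$ has $c_i(H'|H)\ge1$ with probability at most $\beta$. Given $H$, the probability that $c_i(H'|H)=0$ is at most $1/W(H)$, where
\[
W(H)=\int_{\BB^{M_{r+1}}}e^{sc_i(H'|H)}d\gamma(H').
\]
Hence $W(H)\le2$ except with probability $2\beta$.

Second, this property transfers to the pooled data. The normalizing constant of $p$ is at least $1/2$, and $(1+\eta)s\le(1-\eta)^2t_r$. So \eqref{eq:local} gives $\int p^{1+\eta}d\gamma\le4e^{\phi_r+b}\le e^{\phi_r+2b}$. By Markov's inequality, $p(H^+)\le P:=e^{(\phi_r+3b)/\eta}$ except with probability $\beta$. By \eqref{eq:good}, the event $Y_{i,r}(H)>Pe^{2b}$ has $\gamma$-measure at most $\beta/P$. Thus, except with probability $2\beta$,
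\[
Y_{i,r}(H)\le Pe^{2b}\le e^{(\phi_r+4b)/\eta}.
\]
When both bounds hold, \eqref{eq:holder} with $t=s\le\eta^2/2$ yields
\begin{equation}\label{eq:turn}
\int_{\BB^{M_{r+1}}}e^{(1-\eta)^5t_rc(H'|H)}d\gamma(H')\le2e^{(\phi_r+4b)/2}\le e^{\phi_{r+1}}.
\end{equation}
By Step 1, each point of $\QQ$ is left uncovered in at least a $1-\eta$ fraction of the turns of the epoch. So for every $H'$, the average of $c(H'|H)$ over these turns is at least $(1-\eta)c(H')$. Jensen's inequality, \eqref{eq:turn} and $\BB_{r+1}\subset\BB$ now give \eqref{eq:inv} for $r+1$. A union bound over the turns proves the claim.

Since $M_R=1$ and $(1-\eta)^{6R+2}\ge1/2$, inequality \eqref{eq:local} at $r=R$ gives
\begin{equation}\label{eq:final}
\int_{2\KK}e^{t_0c_i(u)/2}d\gamma(u)\le e^{8b}\qquad\text{for all }i.
\end{equation}

\paragraph{Step 4: The effect of clipping.}
Assume \eqref{eq:final} and fix a silo with records $v_1,\dots,v_n$. Let
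\[
A=\{u\in\KK:|\ip u{v_j}|\le\sqrt k\text{ for all }j\}.
\]
This set is symmetric and convex, and it contains the unit ball. Moreover, $\gamma(A)\ge1-\beta-2ne^{-k/2}\ge1-2\beta$.

For $\theta\in\KK$, let $m(\theta)=\#\{j:|\ip\theta{v_j}|>2\sqrt k\}$. Every point of $\theta+A\subset2\KK$ covers at least $m(\theta)$ records. By the symmetry of $A$, we have $\gamma(\theta+A)\ge e^{-\|\theta\|^2/2}\gamma(A)$. So \eqref{eq:final} gives $t_0m(\theta)\le\|\theta\|^2+18b$. If $m(\theta)\ge1$, then $\|\theta\|^2>4k\ge18b$. In all cases, therefore, $m(\theta)\le2\|\theta\|^2/t_0$. It follows that
\begin{equation}\label{eq:tail}
\sum_j\big(|\ip\theta{v_j}|-2\sqrt k\big)_+=2\sqrt k\int_1^\infty m(\theta/s)\,ds\le\frac{4\sqrt k\|\theta\|^2}{t_0}\qquad(\theta\in\KK).
\end{equation}

\paragraph{Step 5: The release is almost Gaussian.}
Let $S=\sum_jv_j$. Consider one draw from \eqref{eq:release}, and suppose that $u_0:=(S-\widehat S)/\sigma$ lies in $2A$. With respect to $\mathcal N(u_0,I)$, the density of $u$ is proportional to $\mathbf 1\{u\in3\KK\}e^{\Psi(u)}$, where
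\[
\Psi(u)=\frac1\sigma\sum_j\big({\rm clip}\ip u{v_j}-\ip u{v_j}\big).
\]
On $u_0+A\subset3A$ we have $\Psi=0$. For any $u\in3\KK$, let $u'$ be the nearest point of $u_0+A$, and let $\theta=(u-u')/6\in\KK$. Since $|\ip{u'}{v_j}|\le3\sqrt k$ and $\sigma\ge\sigma_0$, inequality \eqref{eq:tail} gives
\[
\Psi(u)\le\frac6\sigma\sum_j\big(|\ip\theta{v_j}|-2\sqrt k\big)_+\le\frac14\|u-u'\|^2.
\]
Maurey's inequality \cite{Mau} states that $\int e^{{\rm dist}(g,A)^2/4}d\gamma(g)\le1/\gamma(A)$ for every measurable $A$. So the normalizing constant is at most $1/\gamma(A)$. Hence the law of $g=u-u_0$ dominates the measure $\gamma(A)\cdot\gamma|_A$.

After the update, $\widehat S=S+\sigma g$. If $g\in A$, the next value of $u_0$ is $-2g\in2A$. At the first draw, $\|u_0\|\le n/\sigma\le1$. By induction, the law of the final $(\widehat S-S)/\sigma_0$ dominates $\gamma(A)^{2R+1}\gamma|_A$. It is therefore within total variation distance $1-\gamma(A)^{2R+2}\le8R\beta$ of $\gamma$.

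Given the deal and the covering stage, the $\nu N$ runs are independent. Adding the errors of Steps 2, 3 and 5 gives at most $15R\nu N\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
Rescale so that $L=D=1$; loads are unchanged by rescaling. An \emph{edge} is a pair $(t-h,t)$, where $1\le t\le T$ and $h\in\{1,2,4,\dots,T\}$ divides $t$. We write $s\to t$ if $(s,t)$ is an edge. The edges form $\ell$ paths from $0$ to $T$, one for each length. Let $h(t)$ be the largest power of two dividing $t$, with $h(0)=T$. Note that $\sum_{t=1}^Th(t)\le\ell T$. Put $a=8\ell/T$ and $\tau_h=1/\sqrt{Th}$.

\paragraph{The algorithm.}
Each $x\in\XX$ has a smoothing parameter $\rho_t=\rho_t(x)$, with $\rho_0=\rho_1=a$. Given the public iterate $w_t\in\CC$, define
\[
y_t=\argmin_{y\in\CC}\Big\{f(y,x)+\frac{\|w_t-y\|^2}{2\rho_t}\Big\},\qquad g_t=\frac{w_t-y_t}{\rho_t},
\]
and let $v_t$ be the minimum value. Each $x$ also has a counter, initially zero, to which $\sum_{s\to t}\|g_t-g_s\|^2$ is added at time $t$. If the counter reaches $22\ell$, it is reset to zero and $\rho_{t+1}=2\rho_t$. Otherwise $\rho_{t+1}=\rho_t$. All these quantities are public functions of $x$. A bar denotes the average over the records.

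Set $z_0=w_0$ and $P_0=0$. Query $g_0$ with tolerance $\tau_T$, and call the answer $\widehat g_0=Y_0$. For $t=1,\dots,T$, with $h=h(t)$:
\begin{enumerate}
\item Query $m_t=\frac1h\sum_{s=t-h}^{t-1}(g_s-g_{t-h})$ with tolerance $\tau_h$, and call the answer $\widehat m_t$.
\item Set $P_t=P_{t-h}+h(\widehat g_{t-h}+\widehat m_t)$ and $Y_t=P_t+\widehat g_{t-1}$.
\item Set
\[
z_t=\argmin_{z\in\CC}\Big\{\ip{Y_t-Y_{t-1}}z+4\sum_{s\to t}\|z-z_s\|^2\Big\},\qquad
w_t=\frac{az_t+\sum_{s\to t}w_s}{a+\#\{s:s\to t\}}.
\]
\item Query $g_t-g_{t-h}$ with tolerance $\tau_h$. Add the answer to $\widehat g_{t-h}$ to obtain $\widehat g_t$.
\end{enumerate}
Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

\paragraph{Step 1: Smoothing inequalities.}
Optimality of $y_t$ gives
\begin{equation}\label{eq:subgrad}
f(u,x)\ge f(y_t,x)+\ip{g_t}{u-y_t}\qquad(u\in\CC).
\end{equation}
Taking $u=w_t$ and using the Lipschitz property gives $\|g_t\|\le1$. The diameter bound gives $\|g_t\|\le1/\rho_t$. Since $v_t=f(y_t,x)+\rho_t\|g_t\|^2/2$, we also have
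\begin{equation}\label{eq:moreau}
f(w_t,x)-\rho_t/2\le v_t\le f(w_t,x),\qquad v_t-f(u,x)\le\ip{g_t}{w_t-u}.
\end{equation}
For $s<t$, take $u=y_s$ in \eqref{eq:subgrad} and use $\rho_s\le\rho_t$. This gives
\begin{equation}\label{eq:pair}
v_t-v_s+\frac{\rho_s}2\|g_t-g_s\|^2\le\ip{g_t}{w_t-w_s}.
\end{equation}

\paragraph{Step 2: Load.}
Fix $x$. A \emph{period} is a maximal time interval on which $\rho_t$ is constant. At most $\ell$ edges enter a period from earlier times, and each adds at most $4$ to the counter. If $\rho_t\ge\sqrt T$ in a period, its fewer than $2T$ internal edges add at most $8$ in total, so no doubling occurs. Hence there are at most $2\ell$ periods. The edges ending in one period add at most $26\ell$. Therefore
\[
V:=\sum_{\text{edges }(s,t)}\|g_t-g_s\|^2\le52\ell^2.
\]
Every $s\in[t-h(t),t)$ can be reached from $t-h(t)$ along at most $\ell$ edges inside $[t-h(t),t]$. Each edge lies inside at most $\ell$ of these intervals. By Cauchy--Schwarz, $\sum_t\|m_t\|^2\le\ell^2V$. Since $\sum_t\tau_{h(t)}^{-2}\le\ell T^2$, the load of $x$ is at most
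\[
T+(1+\ell)\sqrt V\cdot T\sqrt\ell\le16T\ell^3.
\]
Nothing here depends on the accuracy of the answers, so part 1 is proved.

For part 2, let $\Xi$ be the average over the records of $\sum_{\text{edges}}\frac{\rho_s}2\|g_t-g_s\|^2$. In a period with parameter $\rho$ that ends by doubling, the internal edges add at least $18\ell$ to the counter. They contribute at least $9\ell\rho$ to this sum. Summing over periods gives the first bound below. Keeping only the edges of length one and using Jensen's inequality gives the second:
\begin{equation}\label{eq:Xi}
\Xi\ge9\ell(\bar\rho_T-a),\qquad\Xi\ge\frac a2\sum_{t=1}^T\|\bar g_t-\bar g_{t-1}\|^2.
\end{equation}

\paragraph{Step 3: Regret of the points $z_t$.}
Assume all answers are accurate, and let $u$ minimize $\widehat F$ on $\CC$. Summing tolerances along the binary expansion of $t$ gives $\|\widehat g_t-\bar g_t\|\le5\tau_{h(t)}$. For $t\ge1$ and $h=h(t)$, define
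\[
\zeta_t=h(\widehat g_{t-h}+\widehat m_t)-\sum_{s=t-h}^{t-1}\bar g_s,\qquad r_t=\widehat g_{t-1}-\bar g_t,
\]
and let $r_0=\widehat g_0-\bar g_0$. Then $\|r_0\|\le1$ and $\|\zeta_t\|\le6h\tau_h$, so
\begin{equation}\label{eq:errs}
\sum_{t=1}^T\|\zeta_t\|^2\le36\ell,\qquad\sum_{t=1}^T\|r_t\|^2\le50+2\sum_{t=1}^T\|\bar g_t-\bar g_{t-1}\|^2.
\end{equation}
Unrolling the recursion for $P_t$ shows that
\[
E_t:=Y_t-\sum_{s=0}^t\bar g_s=r_t+\sum_{s\ge1:\ s\le t<s+h(s)}\zeta_s.
\]
Summation by parts now gives
\begin{align*}
-\sum_{t=1}^T\ip{E_t-E_{t-1}}{z_t-u}\le{}&\|\zeta_T\|+\|r_T\|+\|r_0\|\\
&+\sum_{s=1}^{T-1}\ip{\zeta_s}{z_{s+h(s)}-z_s}+\sum_{t=0}^{T-1}\ip{r_t}{z_{t+1}-z_t}.
\end{align*}
Each pair $(s,s+h(s))$ or $(t,t+1)$ here is an edge, and no edge occurs more than twice.

Optimality of $z_t$ gives
\[
\ip{Y_t-Y_{t-1}}{z_t-u}\le4\sum_{s\to t}\big(\|z_s-u\|^2-\|z_t-u\|^2-\|z_t-z_s\|^2\big).
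\]
Summed over $t$, this telescopes along each of the $\ell$ paths to at most $4\ell-4\sum_{\text{edges}}\|z_t-z_s\|^2$. Add the two bounds, and apply $pq\le p^2/8+2q^2$ to each error term (with $q=1$ for the three norms). The movement of the $z_t$ cancels. By \eqref{eq:errs} and \eqref{eq:Xi},
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{\bar g_t}{z_t-u}\le4\ell+6+\frac{36\ell+52}8+\frac14\sum_{t=1}^T\|\bar g_t-\bar g_{t-1}\|^2\le21\ell+\frac\Xi{2a}.
\end{equation}

\paragraph{Step 4: Excess empirical risk.}
By the definition of $w_t$, we have $\sum_{s\to t}(w_t-w_s)+a(w_t-u)=a(z_t-u)$. Sum \eqref{eq:pair} over the edges, add $a$ times the last inequality of \eqref{eq:moreau} for each $t\ge1$, and average over the records. With \eqref{eq:regret}, this gives
\[
\ell(\bar v_T-\bar v_0)+a\sum_{t=1}^T\big(\bar v_t-\widehat F(u)\big)+\Xi\le21a\ell+\Xi/2.
\]
Let $\Delta_t=\widehat F(w_t)-\widehat F(u)\ge0$. By \eqref{eq:moreau}, $aT=8\ell$ and \eqref{eq:Xi},
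\[
a\sum_{t=1}^T\Delta_t\le\ell\Delta_0+\tfrac92\ell\bar\rho_T-\Xi/2+21a\ell\le\ell\Delta_0+26a\ell.
\]
Divide by $aT$ and use convexity. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Every point of $\WW$ has excess risk at most $LD$, and at most $2L^2/\mu$ in the strongly convex case. So we may assume $\eps\ge1/(nN)$. We may also assume $\eps\le d$, because at $\eps=d$ the claimed rate is already $O(1/\sqrt{nN})$.

Let $I=\lceil\log_2(nN)\rceil+1$. We form $I^2$ disjoint blocks of records. If $n\ge I^2$, a block takes $\lfloor n/I^2\rfloor$ records from every silo. Otherwise, if $N\ge I^2$, a block consists of $\lfloor N/I^2\rfloor$ whole silos. If neither holds, then $nN$ is bounded by an absolute constant and the theorem is trivial. Passing to a block changes $n$ and $N$ by logarithmic factors only, and a block has $m\ge nN/(2I^2)$ records.

Fix $T=2^{\ell-1}$, to be chosen below, and put $B=32T\ell^4$. In Steps 1 and 2 we assume that, on each block, all queries are answered accurately with probability at least $1-1/(nN)$.

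\paragraph{Step 1: Regularized ERM on one block.}
Given $w_c\in\WW$ and $\lambda>0$, let $\widetilde w$ minimize $\widehat F(w)+\frac\lambda2\|w-w_c\|^2$ over $\WW$. It lies in $\CC_0=\{w\in\WW:\|w-w_c\|\le L/\lambda\}$, where the regularized losses are $2L$-Lipschitz. Put $\Delta_j=2^{-j}L^2/\lambda$. The optimality gap of $w_c$ is at most $\Delta_0$.

Start from $w_c$. For $j=0,1,\dots$, as long as $2^{-j/2}\ge400\ell/T$, apply Proposition~\ref{prop:opt} on the points of $\CC_0$ within $\sqrt{2\Delta_j/\lambda}$ of the current iterate. If the current gap is at most $\Delta_j$, this set contains $\widetilde w$. With accurate answers, the new gap is then at most
\[
\Delta_j/8+104\sqrt2\,(\ell/T)\,2^{j/2}\Delta_j\le\Delta_{j+1}.
\]
There are at most $2\ell$ applications, so every load is at most $B$. The result $w$ satisfies $\|w-\widetilde w\|\le600\ell L/(T\lambda)$ if the answers are accurate, and $\|w-\widetilde w\|\le2L/\lambda$ always. Thus
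\begin{equation}\label{eq:dist}
\E\|w-\widetilde w\|^2\le\chi^2L^2/\lambda^2,\qquad\chi^2:=(600\ell/T)^2+4/(nN).
\end{equation}

\paragraph{Step 2: Population risk.}
Replacing one record moves $\widetilde w$ by at most $2L/(\lambda m)$. Exchanging each record with an independent copy, as in \cite{BE}, gives $\E[F(\widetilde w)-\widehat F(\widetilde w)]\le2L^2/(\lambda m)$. This uses only independence of the records and $\E\widehat F=F$. So if $u\in\WW$ and $w_c$ are independent of the block,
\begin{equation}\label{eq:stab}
\E[F(\widetilde w)-F(u)]\le\frac\lambda2\E\|u-w_c\|^2+\frac{2L^2}{\lambda m}.
\end{equation}
A \emph{pass} starts from a point $w^0$. For $j=1,\dots,I$, it runs Step 1 on a fresh block, with center $w^{j-1}$ and parameter $2^{j-1}\lambda$. Call the result $w^j$ and the exact minimizer $\widetilde w^j$. Let $w^*$ minimize $F$. Sum \eqref{eq:stab} with $u=w^*$ for $j=1$ and $u=\widetilde w^{j-1}$ for $j\ge2$, using \eqref{eq:dist}. Also, $\E[F(w^I)-F(\widetilde w^I)]\le\chi L^2/(2^{I-1}\lambda)\le\chi^2L^2/\lambda$. Hence
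\[
\E F(w^I)-F^*\le\frac\lambda2\E\|w^0-w^*\|^2+\frac{\Gamma^2L^2}\lambda,\qquad\Gamma^2:=3\chi^2+\frac4m.
\]
For convex losses, one pass with $\lambda=L\Gamma/D$ has excess risk at most $\frac32LD\Gamma$. For $\mu$-strongly convex losses, take $\lambda=\mu/2$. The first term is then at most half the excess risk of $w^0$, so $I$ successive passes give excess risk $O(L^2\Gamma^2/\mu)$. Since $\Gamma=\tO(\ell/T+1/\sqrt{nN})$, it remains to answer the queries privately with $T$ large.

\paragraph{Step 3: Answering queries with $\delta=0$.}
Suppose that for each $\eps'\le\eps$ we have an $(\eps',0)$-ISRL-DP protocol that averages vectors of norm at most one with error at most $\alpha/\eps'$. Put $J=\lceil\log_2B\rceil$. To answer $(\varphi,\tau)$, run this protocol for $j=0,\dots,J$ on
\[
\frac{\varphi(x)}{2^j\tau}\,\mathbf 1\{2^{j-1}\tau<\|\varphi(x)\|\le2^j\tau\},\qquad\text{with budget }\eps_j=\frac{2^j\eps}{4B}.
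\]
Multiply the $j$th output by $2^j\tau$ and add the results. The load bound implies $\|\varphi\|\le B\tau$. So the error is at most $\tau/2+4(J+1)B\alpha\tau/\eps$, which is at most $\tau$ if $8(J+1)B\alpha\le\eps$. Choose the largest $T$ satisfying this condition, so that $\ell/T=\tO(\alpha/\eps)$. If no such $T$ exists, then $\alpha/\eps\gtrsim1$ and the trivial bound suffices.

For privacy, fix a transcript and replace a record $x$ by $x'$. A call in which both are mapped to zero has likelihood ratio one. Any other call has likelihood ratio at most $e^{\eps_j}$. For each query, $x$ is nonzero in at most one call, and there $\eps_j\le\frac\eps{2B}\|\varphi(x)\|/\tau$. The same holds for $x'$. Both loads are at most $B$, so the likelihood ratio of the transcript is at most $e^\eps$.

For i.i.d.\ data, round each vector towards zero to the grid of spacing $1/(nN\sqrt d)$, and apply Proposition~\ref{prop:sim}. Rounding costs at most $1/(nN)$, and $\ln|\QQ|=\tO(d)$. To handle the reuse of records, consider an \emph{ideal} execution in which every call returns exactly $\bar v+\varsigma g$. Each ideal call has error at most $\alpha/\eps'$ with probability $1-\beta$, where
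\[
\alpha={\rm polylog}(nNd/\beta)\cdot\frac{\sqrt{d(1+\eps+d/N)}}{n\sqrt N}.
\]
Queries depend only on the outputs of earlier calls, and not on their internal messages. Ideal outputs depend on a block only through its pooled multiset of records. So, given this multiset and all earlier ideal outputs, the records are still dealt to the silos uniformly at random.

Now replace real calls by ideal calls one at a time, from first to last. By Proposition~\ref{prop:sim}, each replacement changes the joint law of the data and all outputs by at most $15R\nu N\beta$ in total variation. The number of calls is polynomial in $nNd$. Taking $\beta=(2nNd)^{-C}$ for a large constant $C$ makes the total failure probability at most $1/(nN)$. This proves the theorem with $\kappa=1+\eps+d/N$.

\paragraph{Step 4: Answering queries with $\delta>0$.}
Each silo sends its local average of $\varphi$ plus $\mathcal N(0,\sigma^2I)$ noise. With $\sigma=\tau\sqrt{N/d}/{\rm polylog}(2nNd)$, all averaged answers are accurate with the required probability. For a replacement of $x$ by $x'$, the privacy loss is $\sum_q(\ip{\xi_q}{a_q}+\|a_q\|^2/2)$, summed over the queries. Here the $\xi_q$ are fresh standard Gaussian vectors, and $a_q$ is the change in the local average divided by $\sigma$. The $a_q$ are predictable, and the load bound gives
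\[
\sum_q\|a_q\|^2\le\Big(\sum_q\|a_q\|\Big)^2\le V_0,\qquad V_0=\tO\big(dB^2/(n^2N)\big).
\]
By the exponential martingale inequality, the privacy loss exceeds $V_0/2+\sqrt{2V_0\Lambda}$ with probability at most $\delta$. So the algorithm is $(\eps,\delta)$-ISRL-DP if $V_0\le\eps^2/(8(\eps+\Lambda))$. The largest admissible $T\le nN$ (or the trivial bound, if there is none) gives the theorem with $\kappa=1+\eps+\Lambda$. Taking the better of Steps 3 and 4 gives $\ki$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\XX=\{0\}\cup\{\pm1\}^d$, and let $\xi=\frac1N\sum_i\E_{\DD_i}x$. For an output $\widehat u\in[-1,1]^d$, define
\[
{\rm Reg}(\xi)=\frac1d\big(\|\xi\|_1-\ip\xi{\widehat u}\big).
\]
For part 1, take $\WW=\frac D{2\sqrt d}[-1,1]^d$ and $f(w,x)=-L\ip wx/\sqrt d$. The excess loss of $\frac D{2\sqrt d}\widehat u$ is $\frac{LD}2{\rm Reg}(\xi)$.

For part 2, take $\WW=\frac L{2\mu\sqrt d}[-1,1]^d$ and $f(w,x)=\frac\mu2\|w-\frac L{2\mu\sqrt d}x\|^2$, which is $L$-Lipschitz on $\WW$. The excess loss of $\frac L{2\mu\sqrt d}\widehat\xi$ is $\frac{L^2}{8\mu d}\|\widehat\xi-\xi\|^2$. With $\widehat u={\rm sign}(\widehat\xi)$, we have ${\rm Reg}(\xi)\le2\|\widehat\xi-\xi\|/\sqrt d$. So the excess loss is at least $\frac{L^2}{32\mu}{\rm Reg}(\xi)^2$.

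For both parts, it suffices to find a prior on instances under which $\E\,{\rm Reg}(\xi)=\widetilde\Omega(\RR(\ki))$. Let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$.

\begin{lemma}\label{lem:atom}
Let $y\sim P_\theta$. Suppose the conditional laws of $Z$ given the possible values of $y$ are pairwise $(\eps_1,\delta_1)$-indistinguishable. Then $\E\|\E[y-\theta\mid Z]\|^2\lesssim\min\{\eps_1,\eps_1^2\}+d\delta_1$.
\end{lemma}
\begin{proof}
Let $q(y,z)$ be the density of the joint law with respect to the product of the marginals. Then $\E[y-\theta\mid Z=z]=\E_y[q\cdot(y-\theta)]$. Let $q_1$ be $q$ clipped to $[e^{-\eps_1},e^{\eps_1}]$, and let $\psi(z)=\E_y|q-q_1|\le2$. Indistinguishability gives $\E\psi(Z)\le2\delta_1$. The vector $\E_y[(q-q_1)(y-\theta)]$ has norm at most $2\sqrt d\,\psi(z)$, so its mean square is at most $16d\delta_1$.

Now fix $z$ and a unit vector $v$. The variable $W=\ip v{y-\theta}$ has mean zero and variance at most one, and $\PP(W>s)\le e^{-s^2/2}$ for $s>0$. If $\eps_1\le1$, then $\E_y[q_1W]=\E_y[(q_1-1)W]\le e^{\eps_1}-1$. If $\eps_1>1$, take $s=\sqrt{2\eps_1}$ and use $\E_yq_1\le2$:
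\[
\E_y[q_1W]\le2s+e^{\eps_1}\E(W-s)_+\le2s+1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fp}
Let $\theta$ be uniform on $[-r,r]^d$, with $0<r\le1$. Given $\theta$, let $y_1,\dots,y_K$ be i.i.d.\ from $P_\theta$, with average $\bar y$. Suppose that $Z$ depends on $\theta$ only through the $y_l$, and that for every $\theta$,
\begin{equation}\label{eq:info}
\E_\theta\Big\|\E_\theta\Big[\sum_l(y_l-\theta)\Bigm|Z\Big]\Big\|^2\le db^2.
\end{equation}
Then every $\widehat u(Z)\in[-1,1]^d$ satisfies
\[
\E\,{\rm Reg}(\theta)\ge\frac r2-\frac{r^2b}2,\qquad\E\,{\rm Reg}(\bar y)\ge\frac r2-\frac{r^2b}2-\frac bK.
\]
\end{lemma}
\begin{proof}
Let $a_j(\theta)=\E_\theta[\widehat u_j\sum_l(y_{l,j}-\theta_j)]$. By \eqref{eq:info}, $\sum_j|a_j|\le db$. Differentiating the likelihood gives $\partial_j\E_\theta\widehat u_j=a_j/(1-\theta_j^2)$. Integration by parts yields
\[
\E\ip\theta{\widehat u}=\sum_j\E\frac{(r^2-\theta_j^2)a_j}{2(1-\theta_j^2)}\le\frac{r^2db}2.
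\]
Also $\E\ip{\bar y-\theta}{\widehat u}\le db/K$, and $\E\|\bar y\|_1\ge\E\|\theta\|_1=dr/2$.
\end{proof}

We also use an orthogonality property. Suppose that, given $\theta$, the silos' inputs are generated from independent random variables. Let $S_i$ be a mean-zero function of the variables of silo $i$. By \eqref{eq:factor}, these variables remain independent across silos given $Z$. So $\E_\theta\ip{\E_\theta[S_i|Z]}{\E_\theta[S_{i'}|Z]}=\E_\theta\ip{S_i}{S_{i'}}=0$ for $i\ne i'$, and
\begin{equation}\label{eq:orth}
\E_\theta\Big\|\E_\theta\Big[\sum_iS_i\Bigm|Z\Big]\Big\|^2=\sum_i\E_\theta\|\E_\theta[S_i\mid Z]\|^2.
\end{equation}

\paragraph{Step 1: The bound $\RR(1+\eps)$.}
Let every $\DD_i=P_\theta$, and let the $y_l$ be the $nN$ records. The left side of \eqref{eq:info} is at most $nNd$. By \eqref{eq:orth}, the triangle inequality within each silo and Lemma~\ref{lem:atom}, it is also $O(Nn^2(\min\{\eps,\eps^2\}+d\delta))$. Since $Nn^2\delta\le1$, we may take
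\[
b^2\lesssim\min\Big\{nN,\ 1+\frac{Nn^2\eps^2}{d(1+\eps)}\Big\}.
\]
Lemma~\ref{lem:fp} with $r=\min\{1,1/(2b)\}$ gives $\E\,{\rm Reg}(\theta)\ge r/4\gtrsim\RR(1+\eps)$.

\paragraph{Step 2: A repeated atom.}
Suppose that
\begin{equation}\label{eq:range}
1+\eps\ln(2nNd)\le\kappa\le\Lambda/16,\qquad p\le\kappa/(\eps n).
\end{equation}
Consider instances in which each record draws an independent label, which names either an atom $y_l$ or the point $0$. Suppose $y_l$ has probability $p$ in each of $N'$ silos and does not occur in the others. We claim that
\begin{equation}\label{eq:repeat}
\E_\theta\|\E_\theta[y_l-\theta\mid Z]\|^2\le C_0N'\kappa
\end{equation}
for an absolute constant $C_0$.

Condition also on the labels and the other atoms, which can only increase the left side. By a Chernoff bound, some silo has more than $8\kappa/\eps$ copies of $y_l$ with probability at most $Ne^{-6\kappa/\eps}\le1/d$. This event contributes at most one.

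Outside this event, let $X$ and $X'$ be the inputs produced by two values of $y_l$. For each of the $N'$ silos, define
\[
U_i=\{z:p_i(z,X_i)>e^{8\kappa+1}p_i(z,X_i')\}.
\]
Let $X^{(i)}$ be $X$ with only $X_i$ replaced by $X_i'$. Group privacy and \eqref{eq:factor} give
\[
\PP_X(U_i)\le e^{8\kappa}\PP_{X^{(i)}}(U_i)+ne^{8\kappa}\delta\le e^{-1}\PP_X(U_i)+n\sqrt\delta.
\]
So $\PP_X(\bigcup_iU_i)\le2nN\sqrt\delta\le1/d$. Outside this union, \eqref{eq:factor} gives $p(z|X)\le e^{9N'\kappa}p(z|X')$. Thus the transcript laws are $(9N'\kappa,1/d)$-indistinguishable, and Lemma~\ref{lem:atom} proves \eqref{eq:repeat}.

\paragraph{Step 3: Atoms shared by all silos.}
Let $c_0=1/(64C_0)$ and $\kappa=\min\{\Lambda/16,\,c_0d/N\}$. If $\kappa<1+\eps\ln(2nNd)$, then Step 1 already proves the theorem. Otherwise, set
\[
K=\Big\lfloor\sqrt{c_0d/(N\kappa)}\Big\rfloor\ge1,\qquad p=\min\{\kappa/(\eps n),\,1/K\}.
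\]
Draw $y_1,\dots,y_K$ as in Lemma~\ref{lem:fp} with $r=1$. Let the common distribution $\DD$ put mass $p$ on each atom and the remaining mass on $0$. Given the atoms, the records are i.i.d., with mean $\xi=Kp\bar y$.

By \eqref{eq:repeat} and the triangle inequality, \eqref{eq:info} holds with $b^2=K^2C_0N\kappa/d\le1/64$. Lemma~\ref{lem:fp} gives $\E\,{\rm Reg}(\bar y)\ge1/4$. Hence
\[
\E\,{\rm Reg}(\xi)\ge\frac{Kp}4\gtrsim\min\Big\{1,\frac{\sqrt{d\kappa}}{\eps n\sqrt N}\Big\}.
\]
Together with Step 1, this proves the theorem. \qed

\section{Proof for Section~\ref{sec:het}}\label{app:het}
\paragraph{Upper bounds.}
Since $n\ge I^2$, each block in Appendix~\ref{app:upper} takes equally many records from every silo. So $\E\widehat F=F$, and Steps 1, 2 and 4 there apply unchanged. They give $\kappa=1+\eps+\Lambda$. For Step 3, we supply two averaging protocols that are accurate with high probability on every fixed input. We use the vector Hoeffding inequality: a sum of $m$ independent mean-zero vectors of norm at most $a$ has norm $O(a\sqrt{m\ln(1/\beta)})$ with probability $1-\beta$.

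In the first protocol, each silo sends its sum plus noise with density proportional to $e^{-\eps'\|u\|/2}$. This is $(\eps',0)$-DP. The noise is symmetric, and its norm has a Gamma distribution, which is $\tO(d/\eps')$ with high probability. So $\alpha=\tO(d/(n\sqrt N))$, which gives $\kappa=d$.

The second protocol uses the randomizer of \cite{DJW}. For $\eps_1\le1$, it is an $\eps_1$-DP map from a vector in the unit ball to an unbiased estimate of norm $O(\sqrt d/\eps_1)$. First let $\eps'\le1$. Each silo divides its records as evenly as possible into $\lceil\eps'n\rceil$ groups, each of size $s\le2/\eps'$. From each group it secretly picks a uniform record, randomizes it with $\eps_1=\min\{1,\eps's/2\}$, and sends $s$ times the result.

Replacing a record changes the density of its group's message by a factor of at most $1+(e^{\eps_1}-1)/s\le e^{\eps'}$. Each message is unbiased for its group's sum and has norm $O(\sqrt d/\eps')$. The error in the mean is therefore
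\[
\tO\Big(\frac{\sqrt{d(1+\eps'n)}}{\eps'n\sqrt N}\Big).
\]
For $\eps'>1$, averaging $\lceil\eps'\rceil$ independent runs with budget $\eps'/\lceil\eps'\rceil$ gives the same bound. This yields $\kappa=1+\eps n$. The best of the three choices gives $\kh$.

\paragraph{Lower bounds.}
We use the notation of Appendix~\ref{app:lower}. Step 1 there still gives $\RR(1+\eps)$. Let $\kappa=\min\{\Lambda/16,\,c_0d,\,\eps n\}$ and $p=\kappa/(\eps n)\le1$. As before, we may assume \eqref{eq:range}. Give each silo its own
\[
K_0=\Big\lfloor\min\big\{1/p,\sqrt{c_0d/\kappa}\big\}\Big\rfloor\ge1
\]
atoms, each of mass $p$, with the remaining mass on $0$. Draw all $K=NK_0$ atoms as in Lemma~\ref{lem:fp}. Then $\xi=K_0p\bar y$.

By \eqref{eq:orth} and by \eqref{eq:repeat} with $N'=1$, inequality \eqref{eq:info} holds with $b^2=NK_0^2C_0\kappa/d\le N/64$. Take $r=\min\{1,1/(2b)\}$. Then $b/K\le b/N\le r/8$, so Lemma~\ref{lem:fp} gives $\E\,{\rm Reg}(\bar y)\ge r/8$. Hence
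\[
\E\,{\rm Reg}(\xi)\ge\frac{K_0pr}8\gtrsim\min\Big\{1,\ p\sqrt{\frac d{N\kappa}}\Big\}=\min\Big\{1,\frac{\sqrt{d\kappa}}{\eps n\sqrt N}\Big\}.
\]
This proves Theorem~\ref{thm:het}. \qed

\end{document}
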